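\documentclass[10pt]{amsart}
\usepackage{amssymb,enumerate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tP}{\tilde{\mathbb{P}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ps}{\pi^\star}
\newcommand{\es}{\eta^\star}
\newcommand{\hp}{\hat p}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}

\begin{document}

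\title[Robust marginal utility prices in several periods]{Robust marginal utility prices and optimal portfolios in multi-period markets with bounded increments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a max-min investor who trades over finitely many periods and whose alternative models fill a causal $p$-Wasserstein ball, $1<p\le\infty$. Increments and positions lie in compact convex sets, and the baseline model has non-degenerate, $\alpha$-H\"older transition kernels. We compute the derivative, at radius zero, of the Davis price of a Lipschitz, almost surely differentiable, path-dependent claim. We assume $\alpha>1/2$, a smooth utility, and an optimal strategy which stays away from the constraints and is non-zero (at every date if $p=\infty$). For every finite $p$ the formula can fail at $\alpha=1/2$. Above a second threshold for $\alpha$, and with little mass near the boundary of the state space, we also expand the optimal strategy, allow binding polyhedral constraints and, given a continuous baseline density, treat digital and barrier options. This threshold is sharp for $2\le p<\infty$. The results extend the one-period theory of Ob{\l}\'oj and Wiesel and correct it in the case without trading.
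\end{abstract}

\maketitle

\section{Introduction}

An expected utility maximiser values a small position in an option by weighting its payoff with her marginal utility of optimal wealth. This is the price of Davis \cite{Davis}. It depends on the model twice: through the law of the payoff, and through the portfolio which the model makes her hold. Ob{\l}\'oj and Wiesel \cite{OW} asked how it moves when she distrusts the model and maximises her worst expected utility over a Wasserstein ball of radius $\delta$. For one trading period they computed the derivatives at $\delta=0$ of the value, of the optimal portfolio and, as their main result, of the price.

With several periods a new effect appears. The investor sees only the perturbed prices. An adverse model can therefore shift returns against her, and it can also blur the history on which her forecasts rest. Whether the second effect is negligible depends on the regularity of the baseline model.

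We treat any finite number of periods and a causal $p$-Wasserstein ball, $1<p\le\infty$. Increments and positions lie in compact convex sets, and the baseline kernels are non-degenerate and $\alpha$-H\"older in the history. In (1)--(3) the baseline optimal strategy is non-zero; if $p=\infty$, it must be non-zero at every date.
\begin{enumerate}[(1)]
\item Let $\alpha>1/2$, let the utility have a Lipschitz second derivative, and let the optimal strategy stay away from the constraints. Then all robust marginal prices of a Lipschitz, almost surely differentiable claim have the same explicit first-order expansion. For each finite $p$ this can fail at $\alpha=1/2$, and below $1/2$ the sensitivity can be infinite.
\item Let $\alpha>2/3$ if $p\le2$ or if the optimal positions are bounded away from zero, and let $\alpha>p/(p+1)$ with $p<\infty$ otherwise. If the baseline has little mass near the boundary of the state space, and the constraints are slack or polyhedral, we expand the optimal strategy and the price. The threshold $p/(p+1)$ for the strategy is sharp when $2\le p<\infty$.
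\item If, in the setting of (2), the baseline has a continuous density, the price expansion extends to payoffs with jumps, such as digital and barrier options.
\item If the baseline is a martingale and zero is an interior position, the robust prices of a claim as in (1) form an interval, and we identify its end points to first order. This corrects \cite[Theorem 7.9(i)]{OW}.
\end{enumerate}
Even for one period, kinks, jumps and binding constraints go beyond the price formula of \cite{OW} for a trading investor. Our multi-period proofs need bounded increments. For one period, Appendix \ref{app:one} replaces boundedness in (2) and (4) by growth conditions.

Section \ref{sec:base} sets up the baseline problems and Section \ref{sec:lit} discusses earlier work. Section \ref{sec:sum} gives an overview of the results, and Section \ref{sec:ex} contains examples, including those which prove sharpness. Precise statements and proofs follow in Sections \ref{sec:eum} and \ref{sec:price}. Appendix \ref{app:base} proves the regularity of the baseline solutions.

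\section{The baseline investment and pricing problems}\label{sec:base}

There are $N$ periods and $d$ risky assets. The discounted price increments $X=(X_1,\dots,X_N)$ form the canonical process on $\Omega=\cS^N$, with filtration $(\cF_t)$ and baseline law $\P$. A \emph{strategy} is a Borel map $\pi:\Omega\to\cA^N$ such that $\pi_t$ depends only on $x_{<t}=(x_1,\dots,x_{t-1})$. We write $a\cdot x=\sum_t\langle a_t,x_t\rangle$, so the gain of $\pi$ is $\pi(X)\cdot X$. For a process $\zeta$ we put $\|\zeta\|_p=(\sum_t\E|\zeta_t|^p)^{1/p}$ and $\|\zeta\|_\infty=\max_t\operatorname{ess\,sup}|\zeta_t|$. The normal cone of $\cA$ at $a$ is $\mathcal N(a)$, and $[f]_\alpha$ is the H\"older seminorm. The letters $c,C$ denote positive constants which may change between lines.

\begin{assumption}[Standing assumption]\label{ass:stand}\hfill
\begin{enumerate}[(i)]
\item $\cS,\cA\subset\R^d$ are compact and convex, and $\P(X_t\in\partial\cS)=0$ for all $t$.
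\item The utility $u$ is $C^2$, with $u'>0>u''$, on an open interval containing all $a\cdot x$ with $a\in\cA^N$, $x\in\Omega$.
\item The conditional law of $X_t$ given $X_{<t}=x$ has a version $P_t(x;\cdot)$, $x\in\cS^{t-1}$, with covariance at least $\sigma^2I$ for some $\sigma>0$. For some $\alpha\in(0,1]$ and all $\alpha$-H\"older $f$,
\[
\Big|\int f\,dP_t(x;\cdot)-\int f\,dP_t(x';\cdot)\Big|\le C[f]_\alpha|x-x'|^\alpha .
\]
\end{enumerate}
\end{assumption}

The H\"older condition holds for kernels which are $\alpha$-H\"older in total variation. It holds with $\alpha=1$ for kernels which are Lipschitz in the $1$-Wasserstein distance, in particular for independent increments and for $N=1$. The covariance bound and the boundedness of $\cS$ give
\begin{equation}\label{eq:coer}
\int(w+\langle a,y\rangle)^2P_t(x;dy)\ge c(w^2+|a|^2),\qquad w\in\R,\ a\in\R^d.
\end{equation}

\subsection{Optimal investment}
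Let $V=\sup_\pi\E_\P[u(\pi\cdot X)]$.

\begin{lemma}\label{lem:base}
There is an almost surely unique optimal strategy $\ps$. Put
\[
W=\ps\cdot X,\qquad M_t=\E[u'(W)\,|\,\cF_t],\qquad \mu_t=\E[u'(W)X_t\,|\,\cF_{t-1}].
\]
Then $\ps,M,\mu$ have $\alpha$-H\"older versions on $\Omega$ such that $M_t\ge c$ and $\mu_t\in\mathcal N(\ps_t)$ everywhere.
\end{lemma}

We always use these versions. Functions written without an argument are evaluated at $X$.

\subsection{Marginal utility price}
Let $d\Q_u/d\P=u'(W)/\E[u'(W)]$ and $R_u=-u''/u'$. The Davis price of a bounded payoff $g$ is $\hp=\E_{\Q_u}[g]$. We also need a hedge. Let $\theta$ minimise $\E[|u''(W)|(g-\hp-\theta\cdot X)^2]$ over square-integrable predictable processes, and let $\rho=g-\hp-\theta\cdot X$ be the residual. It satisfies
\begin{equation}\label{eq:orth}
\E[u''(W)\rho X_t\,|\,\cF_{t-1}]=0,\qquad t=1,\dots,N.
\end{equation}
Quadratic hedges of this kind are familiar from the analysis of small option positions by Kramkov and S\^irbu \cite{KS}.

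\begin{lemma}\label{lem:hedge}
If $g$ and $u''$ are Lipschitz, then $\theta$ has an $\alpha$-H\"older version on $\Omega$.
\end{lemma}

\section{Model misspecification over time}\label{sec:lit}

The max-min criterion goes back to Gilboa and Schmeidler \cite{GS}. Small neighbourhoods of a model were studied for relative entropy in \cite{HS,Lam}, and for the Wasserstein distance by Bartl, Drapeau, Ob{\l}\'oj and Wiesel \cite{BDOW}. The method of \cite{BDOW}, on which \cite{OW} is built, linearises the objective and identifies the worst perturbation by H\"older's inequality. We use it as well.

For processes, the distance must respect the flow of information, which leads to causal and bicausal couplings \cite{BBLZ,BBBE}. Bartl and Wiesel \cite{BW} found the first-order sensitivity of multi-period control problems over bicausal (adapted Wasserstein) balls when the model is chosen before the control. They raise the opposite order, which is ours, in \cite[Section 2.5]{BW}. Jiang and Ob{\l}\'oj \cite{JO}, whose causal ball we adopt, and Sauldubois and Touzi \cite{ST} obtained sensitivities with a martingale constraint. Mirmominov and Wiesel \cite{MW} proved minimax and sensitivity results for a rectangular variant of the ball, with controls which observe both the baseline and the perturbed path. More recently, Sauldubois \cite{Sau} derived higher-order expansions for smooth functionals of the law, and Acciaio et al.\ \cite{ABGHP} treated Gaussian perturbations without uniqueness of the optimal control.

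These multi-period works expand optimal values. Our first-order coefficient for the value is that of \cite{BW}, written for a cost on increments, and our coefficient in the martingale case is of the kind found in \cite{BDOW,JO,ST}. To our knowledge, the multi-period expansions of the strategy and of the price for a trading investor, and their regularity thresholds, are new.

\section{The robust problems: overview of the results}\label{sec:sum}

Fix $p\in(1,\infty]$ with conjugate exponent $q$. A pair $(X,Y)$ of $\Omega$-valued processes is a \emph{causal coupling} if, for each $t$, the law of $X_t$ given $\cG_{t-1}=\sigma(X_{<t},Y_{<t})$ is $P_t(X_{<t};\cdot)$. We write $Z=X-Y$. Let $\cC_\delta$ be the set of laws of causal couplings with $\|Z\|_p\le\delta$, and let $B_\delta$ be the set of the corresponding laws of $Y$. For $N=1$ this is the Wasserstein ball.

By backward induction and by iterating \eqref{eq:coer}, respectively, a causal coupling satisfies
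\begin{equation}\label{eq:causal}
\E[f(X)\,|\,\cG_t]=\E[f(X)\,|\,\cF_t],\qquad \|\eta\cdot X\|_2\ge c\|\eta\|_2,
\end{equation}
for integrable $f$ and square-integrable $(\cG_t)$-predictable $\eta$. We use the first identity without comment.

\subsection{Robust investment}
Let
\[
V(\delta)=\sup_\pi\inf_{\tP\in B_\delta}\E_{\tP}[u(\pi\cdot X)],\qquad v(\tP)=\sup_\pi\E_{\tP}[u(\pi\cdot X)].
\]
A model $\tP\in B_\delta$ is \emph{worst-case} if $v(\tP)=V(\delta)$. A coupling in $\cC_\delta$ is worst-case if the law of $Y$ is. Put
\[
G_t=M_t\ps_t,\qquad \Upsilon=\|G\|_q,\qquad T_t=\Upsilon^{1-q}|G_t|^{q-2}G_t,
\]
with $T_t=0$ where $G_t=0$. We call $\ps$ \emph{active} if $\Upsilon>0$ when $p<\infty$, and if $\ps_t\ne0$ a.s.\ for all $t$ when $p=\infty$. In that case $T$ is bounded, $\|T\|_p=1$ and $\E[G\cdot T]=\Upsilon$.

For $\alpha>1/2$, Theorem \ref{thm:value} gives $V'(0)=-\Upsilon$. Under the stronger Assumption \ref{ass:strat}, Theorem \ref{thm:strat} shows that worst-case couplings satisfy $Y\approx X-\delta T$ and that the robust positions are $\ps+\delta\es+o(\delta)$. Here $\es$ solves a linear-quadratic problem.

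\subsection{Robust marginal prices}
For small $\eps$ let
\[
V(\delta,\eps,m)=\sup_\pi\inf_{\tP\in B_\delta}\E_{\tP}\big[u\big(\pi\cdot X+\eps(g-m)\big)\big].
\]

\begin{definition}
A number $m$ is a robust marginal price of $g$ if $\eps=0$ is a local maximiser of $\eps\mapsto V(\delta,\eps,m)$. The infimum and the supremum of these prices are the bid $\underline p(\delta)$ and the ask $\overline p(\delta)$.
\end{definition}

The function of $\eps$ is concave. When it is differentiable and $m>0$, we recover the definition of \cite{OW} by rescaling $\eps$. Like \cite{HKS}, we allow the price to be non-unique.

Under the hypotheses in item (1) of the introduction, Theorem \ref{thm:price} shows that the bid and the ask have the common derivative
\begin{equation}\label{eq:main}
\hp'=\E_{\Q_u}\big[(\theta-\nabla g)\cdot T+R_u(W)\,\rho\;\ps\cdot T\big]
\end{equation}
at zero. The first term measures the mismatch between the hedge and the pathwise derivative of the payoff. The second measures how the unhedged risk $\rho$ covaries with the investor's loss $\ps\cdot T$. The derivative of the strategy does not appear, and the formula holds even where the strategy expansion fails.

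\section{Examples}\label{sec:ex}

In this section $d=1$ and $u(w)=-e^{-w}$.

\subsection{Binomial tree}
Let the $X_t=\pm1$ be i.i.d.\ with $1/2<\P(X_t=1)<1$. Take $\cS=[-2,2]$, $\cA$ a large interval and $p=\infty$. Then $T_t=1$, $\rho=0$, and $X$ is a sequence of fair signs under $\Q_u$. For $g=(\sum_tX_t)^3$ we have $\sum_t\E_{\Q_u}[\theta_t]=\E_{\Q_u}[(\sum_tX_t)^4]=3N^2-2N$ and $\sum_t\E_{\Q_u}[\partial_tg]=3N^2$. Hence $\hp'=-2N$. This agrees with the replication price $-2N\delta(1-\delta^2)$ in the shifted tree $X_t-\delta$.

\subsection{A martingale baseline}\label{sec:counter}
Let $N=1$, let $X$ be a fair sign, and take $\cS=[-2,2]$, $\cA=[-1,1]$ and $g(x)=3+x$. The position $-\eps$ hedges $\eps$ claims exactly, and $\P\in B_\delta$ is a martingale law. Hence $V(\delta,\eps,m)=u(\eps(3-m))$ for $|\eps|\le1$, and the only robust price is $3$, for every $\delta$. However, \cite[Theorem 7.9(i)]{OW} gives the derivative $-\|\nabla g\|_q=-1$. The argument there keeps the position at zero, whereas a hedge of size $\eps$ matters at first order. Theorem \ref{thm:price}(i) gives the correct expansion.

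\subsection{Rough forecasts}

\begin{proposition}\label{prop:sharp}
There are two-period models with the following properties.
\begin{enumerate}[(a)]
\item For $1<p<\infty$ and $\alpha\le1/2$: all hypotheses of Theorem \ref{thm:price}(ii) except $\alpha>1/2$ hold, $g$ is smooth, and
\[
\limsup_{\delta\downarrow0}\frac{V(\delta)-V}{\delta}<-\Upsilon,\qquad \limsup_{\delta\downarrow0}\frac{\underline p(\delta)-\hp}{\delta}<\hp',
\]
with $\hp'$ as in \eqref{eq:main}. For $\alpha<1/2$ both limits are $-\infty$.
\item For $2\le p<\infty$ and $\alpha=p/(p+1)$: Assumption \ref{ass:strat} holds except for its inequality on $\alpha$, and no family of strategies satisfies \eqref{eq:strat}.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\cS=[-3,3]$, $\cA=[-1,1]$, a parameter $\ell\in(0,1]$ and independent fair signs $e_0,e_1,\dots$. With probability $1/2$ let $X_1=2e_0$ and $b(X_1)=0$. Otherwise let
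\[
X_1=e_0\Big(1+\ell\sum_{k\ge1}e_k4^{-k}\Big),\qquad b(X_1)=\frac{4^\alpha-1}{2}\sum_{k\ge1}e_k4^{-\alpha k}.
\]
Sequences which first differ at $k\ge1$ give points at least $\ell4^{-k}$ apart. So $b$ extends to an $\alpha$-H\"older map $\cS\to[-\frac12,\frac12]$. Given $X_1$, let $X_2=\pm1$ with probabilities $e^{\pm b}/(2\cosh b)$. Assumption \ref{ass:stand} holds, with $\sigma$ independent of $\ell$.

Since $\E[e^{-aX_2}|X_1]=\cosh(a-b)/\cosh b$, symmetry gives $\ps=(0,b(X_1))$ and $\mu=0$. The quantities $V$, $\Upsilon>0$ and the law of $T$ do not depend on $\ell$. Neither do the constants $c,C$ below.

For small $s$, let $n$ be minimal with $\ell4^{-n}\le s$. Let $Y_1$ be $X_1$ with its series cut after $n$ terms, and $Y_1=X_1$ if $|X_1|=2$. Then $|Z_1|\le s$. The digit $e_{n+1}$ is hidden, so every strategy satisfies
\[
\|\pi(Y)-\ps\|_2^2\ge\E\big[\operatorname{Var}(b(X_1)\,|\,Y_1)\big]\ge c(s/\ell)^{2\alpha}.
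\]
If $Y_2$ is a function of $X$ and $\|Z\|_p\le\delta$, the upper bound in \eqref{eq:basic} below yields
\begin{equation}\label{eq:blur}
V(\delta)\le V-\E[G\cdot Z]-c(s/\ell)^{2\alpha}+C\|Z\|_2^2 .
\end{equation}

(a) Take $s=\delta$ and $Y_2=X_2$. Then $V(\delta)\le V-c(\delta/\ell)^{2\alpha}+C\delta^2$, which proves the first claim for small $\ell$.

Let $g=g(x_1)$ be smooth and even, with values in $[0,1]$, equal to $1$ near $\pm2$ and to $0$ near $[-\frac43,\frac43]$. Then $\hp=1/(2|V|)$. Also $\theta=0$, since it satisfies \eqref{eq:orth}. So \eqref{eq:main} reads $\hp'=-\hp\Upsilon/|V|$.

The function $v$ is convex, and both $v$ and $B_\delta$ are invariant under $x_1\mapsto-x_1$. Hence there is a symmetric worst-case model. By concavity it has an optimal strategy with $\pi_1=0$. Its optimal gain $W'$ satisfies $\E[e^{-W'}|Y_1]\le1$ and $\E[e^{-W'}]=|V(\delta)|$. Markov's inequality gives $\E[g(Y_1)]\le\frac12+C\delta^p$. By Lemma \ref{lem:prices},
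\[
\underline p(\delta)\le\frac{\E[e^{-W'}g(Y_1)]}{|V(\delta)|}\le\frac{1/2+C\delta^p}{|V(\delta)|}\le\hp-c(\delta/\ell)^{2\alpha}+o(\delta).
\]
This proves the second claim for small $\ell$.

(b) Take $s=\delta^{1+1/p}$ and $Z_2=\delta(1-\delta)^{1/p}T_2$. Then $\|Z\|_p\le\delta$, $\E[G\cdot Z]\ge\delta\Upsilon-\delta^2\Upsilon$ and $s^{2\alpha}=\delta^2$. So \eqref{eq:blur} gives
\[
V(\delta)\le V-\delta\Upsilon-(c\ell^{-2\alpha}-C)\delta^2 .
\]
Now take a worst-case coupling and any strategy $\pi$. Since $\mu=0$ and $p\ge2$, the lower bound in \eqref{eq:basic} gives
\[
V(\delta)\ge V-\delta\Upsilon-C\|\pi(Y)-\ps\|_2^2-C\delta^2 .
\]
Hence $\|\pi(Y)-\ps\|_2^2\ge(c\ell^{-2\alpha}-C)\delta^2$. On the other hand, comparing $\es$ with $0$ in \eqref{eq:LQ} shows that $\|\es\|_2\le C$. For small $\ell$ this rules out \eqref{eq:strat}.
\end{proof}

\section{Robust expected utility maximisation}\label{sec:eum}

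\subsection{Worst-case models}
We use the minimax theorem of Fan \cite{Fan} in the following form. Suppose a real function is continuous and convex in a variable from a compact convex set, and concave in a variable from a convex set. Then $\min\sup=\sup\min$.

\begin{lemma}\label{lem:minimax}
Let $I$ be a compact interval and let $f:\Omega\times\cA^N\times I\to\R$ be continuous, and jointly concave in its last two arguments. Then
\[
\sup_{\pi,\eps}\inf_{\tP\in B_\delta}\E_{\tP}[f(X,\pi,\eps)]=\min_{\tP\in B_\delta}\sup_{\pi,\eps}\E_{\tP}[f(X,\pi,\eps)].
\]
In particular $V(\delta)=\min_{B_\delta}v$, and worst-case models exist.
\end{lemma}

\begin{proof}
Causality means that
\[
\E\Big[\varphi(X_{<t},Y_{<t})\Big(\psi(X_t)-\int\psi\,dP_t(X_{<t};\cdot)\Big)\Big]=0
\]
for all $t$ and all Lipschitz $\varphi,\psi$. These integrands are continuous, so $\cC_\delta$ is convex and weakly compact. Fan's theorem gives the identity with both suprema restricted to continuous strategies. Under a fixed model, any strategy is a limit in probability of continuous ones (approximate and project onto $\cA$). So the restriction does not change the right-hand side. Removing it can only increase the left-hand side, and $\sup\inf\le\inf\sup$.
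\end{proof}

The next lemma shows that, for $p<\infty$ and continuous $g$, the values and prices are the same for the adapted Wasserstein ball. This ball consists of the models for which the infimum of $\|Z\|_p$ over couplings causal in both directions is at most $\delta$. The proof adds a random key to the encoding in \cite[Lemma 3.1]{BW}.

\begin{lemma}
If $p<\infty$ and $\delta>0$, the left-hand side in Lemma \ref{lem:minimax} is unchanged when $B_\delta$ is replaced by the adapted ball.
\end{lemma}

\begin{proof}
The adapted ball is contained in $B_\delta$, by compactness. For the converse, let $v_f(\tP)=\sup_{\pi,\eps}\E_{\tP}[f]$, which is convex in $\tP$. Mixing a minimiser with the coupling $Y=X$ gives a coupling with $\|Z\|_p<\delta$ whose law $\tP$ of $Y$ almost minimises $v_f$.

Fix $h>0$. Choose finitely many disjoint segments in $\cS$, parametrised injectively by maps $s_k:[0,1)\to\cS$, and a Borel map $y\mapsto k(y)$ with $|s_{k(y)}-y|\le h$. Let $\iota:\cS\to[0,1)$ be a Borel injection. For $a\in[0,1)^N$ put
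\[
Y^a_t=s_{k(Y_t)}\big(\iota(X_t)+a_t \bmod 1\big).
\]
Then $(X,Y^a)$ is causal. It is also causal in the other direction, because $X_t$ is a function of $Y^a_t$. For small $h$ its cost is below $\delta$.

If $a$ is drawn uniformly, $Y^a$ has the law of $(s_{k(Y_t)}(U_t))_t$, with $U$ uniform and independent of $Y$. For fixed $U$, a strategy evaluated at this process is a strategy in $Y$. Hence, for all $\pi$ and $\eps$, the average over $a$ of $\E[f(Y^a,\pi(Y^a),\eps)]$ is at most $v_f(\tP)+o(1)$ as $h\to0$. The infimum over $a$ obeys the same bound.
\end{proof}

\subsection{Sensitivity of the value}
Given a coupling, we write $\tP$ for the law of $Y$ and $J(\pi)=\E[u(\pi(Y)\cdot Y)]$. Every model has an optimal strategy, by concavity and weak compactness in $L^2$. Its optimal gain is unique, by strict concavity.

\begin{lemma}\label{lem:basic}
For a causal coupling and a strategy $\pi$, let $\Delta=\pi(Y)-\ps(X)$. Then
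\begin{equation}\label{eq:basic}
\E[\mu\cdot\Delta]-C\|\Delta\|_2^2-C\|Z\|_2^2\le J(\pi)-V+\E[G\cdot Z]\le-c\|\Delta\|_2^2+C\|Z\|_2^2,
\end{equation}
with constants depending only on $N,\cS,\cA,u,\sigma$. If $\hat X$ is $\Omega$-valued and adapted to the filtration of $Y$, then
\begin{equation}\label{eq:decode}
v(\tP)\ge V-\E[G\cdot Z]-C\,\E|\hat X-X|^{2\alpha}-C\|Z\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
The difference of the gains is $D=\Delta\cdot X-\ps\cdot Z-\Delta\cdot Z$, and
\begin{equation}\label{eq:lin}
\E[u'(W)D]=\E[\mu\cdot\Delta]-\E[G\cdot Z]-\E[u'(W)\Delta\cdot Z].
\end{equation}
By Taylor's formula, $J(\pi)-V-\E[u'(W)D]$ lies between $-C\E[D^2]$ and $-c\E[D^2]$. Moreover
\[
\tfrac12(\Delta\cdot X)^2-C|Z|^2\le D^2\le C(|\Delta|^2+|Z|^2).
\]
Now \eqref{eq:basic} follows from $\mu\cdot\Delta\le0$, \eqref{eq:causal} and Young's inequality.

For \eqref{eq:decode} use the strategy $\ps(\hat X)$. Then $|\Delta|\le C|\hat X-X|^\alpha$. Since $\mu(\hat X)\cdot\Delta\ge0$, we also have
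\[
\mu(X)\cdot\Delta\ge(\mu(X)-\mu(\hat X))\cdot\Delta\ge-C|\hat X-X|^{2\alpha}.\qedhere
\]
\end{proof}

As $Z$ is bounded, $\|Z\|_2^2\le C\E|Z|^{2\alpha}\le C\delta^{\min(2\alpha,p)}$ on $\cC_\delta$. Take $\hat X=Y$, and let $\pi$ be optimal under $\tP$. For $\alpha>1/2$, Lemma \ref{lem:basic} then gives, uniformly over $\cC_\delta$,
\begin{equation}\label{eq:small}
\big|v(\tP)-V+\E[G\cdot Z]\big|+\|\Delta\|_2^2+\|Z\|_2^2+\E|Z|^{2\alpha}=o(\delta).
\end{equation}

We need a quantitative form of the equality case in H\"older's inequality. Define
\[
r=\begin{cases}2&\text{if $p\le2$, or if $|\ps_t|\ge c$ a.s.\ for all $t$,}\\ p&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:holder}
Let $\ps$ be active and $\|\zeta\|_p\le1$. If $r<\infty$, then
\[
\Upsilon-\E[G\cdot\zeta]\ge c\sum_t\E\,\omega(|\zeta_t-T_t|),\qquad\omega(s)=\min(s^r,s^{p\wedge2}).
\]
If $p=\infty$, then $\Upsilon-\E[G\cdot\zeta]\ge\frac12\sum_t\E[|G_t||\zeta_t-T_t|^2]$.
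\end{lemma}

\begin{proof}
For $p<\infty$ we use the elementary inequality
\[
|z|^p-|\tau|^p-p|\tau|^{p-2}\langle\tau,z-\tau\rangle\ge c_p(|\tau|+|z-\tau|)^{p-2}|z-\tau|^2
\]
with $z=\zeta_t$ and $\tau=T_t$. Since $|T_t|^{p-2}T_t=G_t/\Upsilon$, the expected sum of the left-hand sides is at most $p(\Upsilon-\E[G\cdot\zeta])/\Upsilon$. The right-hand side is at least $c\,\omega(|z-\tau|)$, because $T_t$ is bounded, and is bounded away from zero when $r=2<p$.

For $p=\infty$ we have $|\zeta_t|\le1=|T_t|$, so $1-\langle T_t,\zeta_t\rangle\ge\frac12|\zeta_t-T_t|^2$. Multiply by $|G_t|$. This also gives the first claim when $r=2$.
\end{proof}

\begin{theorem}\label{thm:value}
If $\alpha>1/2$, then $V(\delta)=V-\delta\Upsilon+o(\delta)$. If moreover $\ps$ is active, any worst-case couplings satisfy $Z/\delta\to T$ in $L^1$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:minimax} and \eqref{eq:small}, $V(\delta)=V-\sup_{\cC_\delta}\E[G\cdot Z]+o(\delta)$. The supremum is at most $\delta\Upsilon$, by H\"older's inequality. This settles the case $\Upsilon=0$. Otherwise consider the \emph{comparison coupling}
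\[
Y^\circ=\Proj_\Omega(X-\delta T).
\]
It is causal, and $|Z^\circ_t|\le\delta|T_t|$, so it belongs to $\cC_\delta$. Also $Z^\circ=\delta T$ unless some $X_t$ is within $C\delta$ of $\partial\cS$. Hence $\E[G\cdot Z^\circ]=\delta\Upsilon+o(\delta)$, which proves the expansion.

By \eqref{eq:small}, worst-case couplings now satisfy $\E[G\cdot Z]/\delta\to\Upsilon$. Lemma \ref{lem:holder} gives $Z/\delta\to T$ in probability. The family is bounded in $L^p$, so it converges in $L^1$.
\end{proof}

\subsection{Sensitivity of the strategy}

\begin{assumption}\label{ass:strat}\hfill
\begin{enumerate}[(i)]
\item $\ps$ is active, $r<\infty$ and $\alpha>r/(r+1)$.
\item $\cA$ is a polytope, or $\ps_t\in\operatorname{int}\cA$ a.s.\ for all $t$.
\item $\P(\dist(X_t,\partial\cS)\le s)=o(s)$ as $s\downarrow0$, for all $t$.
\end{enumerate}
\end{assumption}

Let $K_t$ be the critical cone, that is, the set of vectors in the tangent cone of $\cA$ at $\ps_t$ which are orthogonal to $\mu_t$. At interior points $K_t=\R^d$. Under (ii), almost surely,
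\begin{equation}\label{eq:proj}
\Proj_\cA(\ps_t+\mu_t+z)=\ps_t+\Proj_{K_t}(z)\quad\text{for all sufficiently small }z .
\end{equation}
This is clear at interior points. For polytopes it is \cite[Theorem 4.1.1]{FP}. Consider
\begin{equation}\label{eq:LQ}
V_2=\max_\eta\E\Big[\tfrac12u''(W)(\eta\cdot X-\ps\cdot T)^2-u'(W)\,\eta\cdot T\Big]
\end{equation}
over square-integrable $(\cF_t)$-predictable $\eta$ with $\eta_t\in K_t$. By \eqref{eq:causal} the objective is strongly concave, so there is a unique maximiser $\es$. Put
\[
\dot W=\es\cdot X-\ps\cdot T,\qquad \nu_t=\E\big[u''(W)\dot WX_t-u'(W)T_t\,\big|\,\cF_{t-1}\big].
\]
The process $\nu$ is the gradient of the objective at $\es$. Hence $\es$ is characterised by $\es_t=\Proj_{K_t}(\es_t+\nu_t)$, and in particular $\es\cdot\nu=0$.

\begin{theorem}\label{thm:strat}
Under Assumption \ref{ass:strat},
\[
V(\delta)=V-\delta\Upsilon+\delta^2V_2+o(\delta^2).
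\]
For each $\delta$ take a worst-case coupling and a strategy $\pi^\delta$ with $J(\pi^\delta)\ge V(\delta)-o(\delta^2)$. Then
\begin{equation}\label{eq:strat}
\|\pi^\delta(Y)-\ps-\delta\es\|_2=o(\delta).
\end{equation}
Moreover $\|Z-\delta T\|_2=o(\delta)$, and for every $h>0$ the event $\{|Z-\delta T|>h\delta\}$ has probability $o(\delta)$.
\end{theorem}

The condition on $\pi^\delta$ holds for the optimal strategies of the worst-case model. It also holds for all $o(\delta^2)$-optimal strategies of the max-min problem.

\begin{proof}
For a coupling in $\cC_\delta$ write $\xi=Z-\delta T$ and $e=\E|\xi|^{2\alpha}$. Then $\|\xi\|_2^2\le Ce$ and $\|Z\|_2^2\le C(\delta^2+e)$. By (iii), the comparison coupling satisfies
\begin{equation}\label{eq:comp}
\E[G\cdot Z^\circ]=\delta\Upsilon+o(\delta^2),\qquad e^\circ=o(\delta^2).
\end{equation}

\emph{Step 1: recovering the baseline path.}
The process $T$ has a $\beta$-H\"older version with $\alpha(1+\beta)>1$. Indeed, if $r=2$, then either $q\ge2$ or $|G_t|\ge c$ a.s., so we may take $\beta=\alpha>2/3$. If $r=p>2$, we may take $\beta=\alpha/(p-1)>1/p$.

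Put $\hat X=\Proj_\Omega(Y+\delta T(Y))$, which is adapted to the filtration of $Y$. Distinguishing the cases $|\xi|\le\delta$ and $|\xi|>\delta$, we get
\[
|\hat X-X|\le|\xi|+C\delta|Z|^\beta\le C(|\xi|+\delta^{1+\beta}).
\]
Therefore
\begin{equation}\label{eq:hat}
\E|\hat X-X|^{2\alpha}\le Ce+o(\delta^2).
\end{equation}

\emph{Step 2: worst-case couplings satisfy $e=o(\delta^2)$.}
Applying \eqref{eq:basic} to the comparison coupling gives $V(\delta)\le V-\delta\Upsilon+C\delta^2$. Combine this with \eqref{eq:decode}, \eqref{eq:hat} and Lemma \ref{lem:holder}. For a worst-case coupling we obtain
\begin{equation}\label{eq:gap}
c\,\delta\sum_t\E\,\omega(|\xi_t|/\delta)\le\delta\Upsilon-\E[G\cdot Z]\le C(\delta^2+e).
\end{equation}
Since $\alpha>r/(r+1)$, we can choose $\kappa>1/\alpha$ with $\kappa(r-2\alpha)<r-1$. We claim that, uniformly for $0\le s\le C$,
\begin{equation}\label{eq:point}
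s^{2\alpha}\le\delta^{2\alpha\kappa}+o(1)\,\delta\,\omega(s/\delta).
\end{equation}
This is trivial for $s\le\delta^\kappa$. For $\delta^\kappa<s\le\delta$, the ratio $s^{2\alpha}/(\delta\omega(s/\delta))$ equals $\delta^{r-1}s^{2\alpha-r}\le\delta^{r-1-\kappa(r-2\alpha)}$. For $\delta<s\le C$ the ratio is monotone in $s$, hence at most $\max(\delta^{2\alpha-1},C\delta^{(p\wedge2)-1})$. Both bounds tend to zero, which proves the claim.

Now \eqref{eq:gap} and \eqref{eq:point} give $e\le o(\delta^2)+o(1)(\delta^2+e)$. Thus $e=o(\delta^2)$.

\emph{Step 3: an almost optimal strategy.}
Consider any family of couplings in $\cC_\delta$ with $e=o(\delta^2)$. In this step, expansions of random variables are meant in $L^2$. We have $Z=\delta T+o(\delta)$.

Since $Y-X\to0$ in probability, density and a diagonal argument give continuous predictable maps $\psi^\delta$ with $\psi^\delta(Y)\to\es+\nu$ in $L^2$. Define
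\[
\tilde\varphi=(\ps+\mu)(\hat X)+\delta\psi^\delta(Y),\qquad\tilde\pi_t=\Proj_\cA(\tilde\varphi_t),\qquad\tilde\mu=\tilde\varphi-\tilde\pi .
\]
Then $\tilde\pi$ is a strategy in $Y$, and $\tilde\mu_t\in\mathcal N(\tilde\pi_t)$. By \eqref{eq:hat}, $\tilde\varphi=\ps+\mu+\delta(\es+\nu)+o(\delta)$. The projection is $1$-Lipschitz, so \eqref{eq:proj} and dominated convergence give
\[
\tilde\pi=\ps+\delta\es+o(\delta),\qquad\tilde\mu=\mu+\delta\nu+o(\delta).
\]
Hence $\tilde W=\tilde\pi\cdot Y=W+\delta\dot W+o(\delta)$. As $u''$ is bounded and continuous,
\[
\E[u'(\tilde W)Y_t\,|\,\cG_{t-1}]=\mu_t+\delta\nu_t+o(\delta)=\tilde\mu_t+o(\delta).
\]

Let $\pi$ be any strategy and $\tilde\Delta=\pi(Y)-\tilde\pi$. Since $\tilde\mu\cdot\tilde\Delta\le0$, strong concavity of $u$ gives
\[
J(\pi)-J(\tilde\pi)\le o(\delta)\|\tilde\Delta\|_2-c\,\E[(\tilde\Delta\cdot Y)^2].
\]
As $\tilde\Delta$ is bounded, $(\tilde\Delta\cdot Y)^2\ge\frac12(\tilde\Delta\cdot X)^2-C\delta^2|\tilde\Delta|^2-C|\xi|^2$. With \eqref{eq:causal} we conclude that, uniformly in $\pi$,
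\begin{equation}\label{eq:growth}
J(\pi)\le J(\tilde\pi)-c\|\pi(Y)-\tilde\pi\|_2^2+o(\delta^2).
\end{equation}

It remains to expand $J(\tilde\pi)$. The two normal cone conditions give
\[
0\ge\E[\mu\cdot(\tilde\pi-\ps)]\ge\E[(\mu-\tilde\mu)\cdot(\tilde\pi-\ps)]=-\delta^2\E[\nu\cdot\es]+o(\delta^2)=o(\delta^2).
\]
A second-order Taylor expansion, \eqref{eq:lin} and \eqref{eq:growth} now yield
\begin{equation}\label{eq:second}
v(\tP)=J(\tilde\pi)+o(\delta^2)=V-\E[G\cdot Z]+\delta^2V_2+o(\delta^2).
\end{equation}

\emph{Step 4: conclusion.}
By Step 2 and \eqref{eq:comp}, Step 3 applies both to worst-case couplings and to the comparison coupling. The former have the smaller value of $v$, so \eqref{eq:second} forces $0\le\delta\Upsilon-\E[G\cdot Z]\le o(\delta^2)$ for them. This gives the expansion of $V(\delta)$. The first inequality in \eqref{eq:gap} then gives $\sum_t\E\,\omega(|\xi_t|/\delta)=o(\delta)$, and Markov's inequality gives the probability bound. Finally, \eqref{eq:strat} follows from \eqref{eq:growth}.
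\end{proof}

\begin{remark}
For $N=1$ and an interior optimiser,
\[
\es=\E[u''(W)XX^\top]^{-1}\,\E\big[u''(W)\langle\ps,T\rangle X+u'(W)T\big].
\]
For $d=1$ this is the formula of \cite[Theorem 6.4]{OW}. For $d\ge2$, the formula printed there replaces the second expectation by its projection onto $\ps$. When $p=\infty$ and $\P$ is supported in $\operatorname{int}\cS$, the formula above can be checked by differentiating the first-order condition for $\max_a\E[u(\langle a,X\rangle-\delta|a|)]$.
\end{remark}

\section{Robust marginal utility pricing}\label{sec:price}

\subsection{Prices and worst-case models}
If $W'$ is the optimal gain under $\tP$, write
\[
\hp(\tP;g)=\E_{\tP}[u'(W')g]\big/\E_{\tP}[u'(W')].
\]

\begin{lemma}\label{lem:prices}
Let $g$ be bounded and Borel. For each worst-case $\tP$, the number $\hp(\tP;g)$ is a robust marginal price. Conversely, let $m$ be a robust marginal price and let $g^-\le g\le g^+$ with $g^\pm$ continuous. Then there are worst-case models $\tP^\pm$ with
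\[
\hp(\tP^-;g^-)\le m\le\hp(\tP^+;g^+).
\]
In particular, for continuous $g$ the bid and the ask are the infimum and the supremum of $\hp(\tP;g)$ over worst-case models.
\end{lemma}

\begin{proof}
Let $\tP$ be worst-case and $m=\hp(\tP;g)$. By concavity and the first-order condition for $W'$, for every $\pi$,
\[
\E_{\tP}[u(\pi\cdot X+\eps(g-m))]\le v(\tP)+\E_{\tP}\big[u'(W')\big(\pi\cdot X-W'+\eps(g-m)\big)\big]\le V(\delta).
\]
So $m$ is a robust marginal price.

Conversely, apply Lemma \ref{lem:minimax} to $u(a\cdot x+\eps(g^-(x)-m))$ with $I=[0,\eps_0]$ and $\eps_0$ small. The left-hand side is at most $V(\delta)$. So there is $\tP^-\in B_\delta$ such that
\[
\E_{\tP^-}[u(\pi\cdot X+\eps(g^--m))]\le V(\delta)\quad\text{for all $\pi$ and }\eps\in I.
\]
Taking $\eps=0$ shows that $\tP^-$ is worst-case. Taking $\pi$ optimal under $\tP^-$ and differentiating at $\eps=0$ gives $\hp(\tP^-;g^-)\le m$. For $g^+$ use $I=[-\eps_0,0]$.
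\end{proof}

\subsection{Sensitivity of the prices}

\begin{assumption}\label{ass:g}
The payoff $g:\Omega\to\R$ is Lipschitz and differentiable at $\P$-almost every point.
\end{assumption}

Under this assumption, uniformly over $\cC_\delta$,
\begin{equation}\label{eq:taylor}
\E\big|g(Y)-g(X)+\nabla g(X)\cdot Z\big|=o(\delta).
\end{equation}
Indeed, the integrand is $|Z|$ times a bounded variable which tends to zero in probability, so H\"older's inequality applies.

For payoffs with jumps, let $\osc_sg(x)$ be the oscillation of $g$ on the open ball of radius $s$ around $x$.

\begin{assumption}\label{ass:jump}
The law $\P$ has a density which is continuous on $\R^{Nd}$. The payoff is the restriction of a bounded, compactly supported Borel function $g$ on $\R^{Nd}$ with $\int\osc_sg\,dx\le Cs$ for $s\le1$.
\end{assumption}

This covers a Lipschitz function times the indicator of a finite union of convex Borel sets, and hence digital and discretely monitored barrier options. It implies $\|g(\cdot+z)-g\|_{L^1(dx)}\le C|z|$, so the distributional gradient $Dg$ is a finite measure. It also implies that $\Q_u$ has a continuous Lebesgue density $f_u$.

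\begin{theorem}\label{thm:price}
Let Assumption \ref{ass:stand} hold.
\begin{enumerate}[(i)]
\item Suppose that Assumption \ref{ass:g} holds, $0\in\operatorname{int}\cA$ and $\E[X_t|\cF_{t-1}]=0$ for all $t$. Then
\[
\underline p(\delta)=\hp-\delta\Lambda+o(\delta),\qquad\overline p(\delta)=\hp+\delta\Lambda+o(\delta),
\]
where $\Lambda=\inf_h\|(\E[\nabla_tg|\cF_t]-h_t)_t\|_q$ and $h$ ranges over predictable processes.
\end{enumerate}
In each of the following cases, both $\underline p(\delta)$ and $\overline p(\delta)$ equal $\hp+\delta\hp'+o(\delta)$.
\begin{enumerate}[(i)]
\setcounter{enumi}{1}
\item Assumption \ref{ass:g} holds, $\alpha>1/2$, $u''$ is Lipschitz, $\ps$ is active, and $\dist(\ps_t,\R^d\setminus\cA)\ge c$ a.s.\ for all $t$. Then $\hp'$ is given by \eqref{eq:main}.
\item Assumptions \ref{ass:strat} and \ref{ass:g} hold. Then
\[
\hp'=-\E_{\Q_u}\big[R_u(W)\dot W(g-\hp)\big]-\E_{\Q_u}[\nabla g\cdot T].
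\]
\item Assumptions \ref{ass:strat} and \ref{ass:jump} hold. Then, with the continuous version of $T$,
\[
\hp'=-\E_{\Q_u}\big[R_u(W)\dot W(g-\hp)\big]-\int f_u\,T\cdot dDg .
\]
\end{enumerate}
\end{theorem}

For $N=1$ and an interior optimiser, (iii) is the formula of \cite[Theorem 7.9(ii)]{OW}, with $\es$ as the derivative of the portfolio.

\begin{proof}
Given a coupling, let $\pi$ be optimal under $\tP$ and put $W'=\pi(Y)\cdot Y$.

\emph{(i)} Here $\ps=0$ and $V(\delta)=u(0)$. A model is worst-case exactly when the zero strategy is optimal in it, that is, when its increments are martingale differences. By Lemma \ref{lem:prices}, the bid and the ask are the infimum and the supremum of $\E_{\tP}[g]$ over such models in $B_\delta$. Put $H_t=\E[\nabla_tg|\cF_t]$.

For such a model and a continuous predictable $h$, we have $\E[h(Y)\cdot Y]=0$. By causality, also $\E[h(Y)\cdot X]=0$. Hence $\E[h(Y)\cdot Z]=0$, and so $\E[h(X)\cdot Z]=o(\delta)$. By \eqref{eq:taylor},
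\[
|\E_{\tP}[g]-\hp|=|\E[(H-h)\cdot Z]|+o(\delta)\le\delta\|H-h\|_q+o(\delta).
\]
Continuous $h$ are dense in $L^q$, so all prices are within $\delta\Lambda+o(\delta)$ of $\hp$.

Conversely, the Hahn--Banach theorem gives an adapted $\zeta$ with $\|\zeta\|_p\le1$, $\E[\zeta_t|\cF_{t-1}]=0$ and $\E[H\cdot\zeta]=\Lambda$. Fix $\gamma>0$. Let $\chi_t$ be the indicator of $\{\dist(X_t,\partial\cS)>1/n,\ |\zeta_t|\le n\}$, and put
\[
a_t=\frac{\E[\chi_t\zeta_t|\cF_{t-1}]}{\E[\chi_t|\cF_{t-1}]},\qquad\zeta^n_t=\chi_t(\zeta_t-a_t)1_{\{|a_t|\le\gamma\}},
\]
with $0/0=0$. Then $\zeta^n$ is bounded, conditionally centred and zero near the boundary. Moreover $|\zeta^n_t|\le|\zeta_t|+\gamma$, and $\zeta^n\to\zeta$ a.s. For small $\delta$, the two couplings $Y=X\pm\delta\zeta^n/(1+N\gamma)$ belong to $\cC_\delta$ and define martingale models. By \eqref{eq:taylor}, their prices are $\hp\pm\delta\E[H\cdot\zeta^n]/(1+N\gamma)+o(\delta)$. Let $n\to\infty$ and then $\gamma\to0$.

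\emph{(ii)} We show that, uniformly over $\cC_\delta$,
\begin{equation}\label{eq:linprice}
\hp(\tP;g)-\hp=\frac{\E\big[u'(W)(\theta-\nabla g)\cdot Z-u''(W)\rho\,\ps\cdot Z\big]}{\E[u'(W)]}+o(\delta).
\end{equation}
The claim then follows from Lemma \ref{lem:prices}, since $Z/\delta\to T$ in $L^1$ along worst-case couplings by Theorem \ref{thm:value}.

Here $\mu=0$ a.s. Put $\Delta=\pi(Y)-\ps$, so that $W'-W=\Delta\cdot X-\ps\cdot Z-\Delta\cdot Z$. By \eqref{eq:small}, the four quantities
\[
\|\Delta\|_2^2,\qquad\|Z\|_2^2,\qquad\E|Z|^{2\alpha},\qquad\|W'-W\|_2^2
\]
are $o(\delta)$. By Lemma \ref{lem:hedge}, $\theta$ and $\rho$ are $\alpha$-H\"older functions on $\Omega$.

Optimality gives $\E[u'(W')Y_t|Y_{<t}]=0$ on $\{\pi_t(Y)\in\operatorname{int}\cA\}$. The complement of this event has probability at most $C\|\Delta\|_2^2=o(\delta)$. Hence $\E[u'(W')\theta(Y)\cdot Y]=o(\delta)$, and
\[
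(\hp(\tP;g)-\hp)\,\E[u'(W')]=\E[u'(W')\rho(Y)]+o(\delta).
\]
We have $\E[u'(W)\rho(X)]=0$. By the Cauchy--Schwarz inequality,
\[
\E\big|(u'(W')-u'(W))(\rho(Y)-\rho(X))\big|\le C\|W'-W\|_2\,(\E|Z|^{2\alpha})^{1/2}=o(\delta).
\]
So two terms remain. For the first, $u''$ is Lipschitz, and \eqref{eq:orth} gives $\E[u''(W)\rho\,\Delta\cdot X]=0$ because $\Delta$ is $(\cG_t)$-predictable. Therefore
\[
\E[(u'(W')-u'(W))\rho(X)]=\E[u''(W)\rho\,(W'-W)]+o(\delta)=-\E[u''(W)\rho\,\ps\cdot Z]+o(\delta).
\]
For the second, write
\[
\rho(Y)-\rho(X)=g(Y)-g(X)-(\theta(Y)-\theta(X))\cdot X+\theta(Y)\cdot Z .
\]
The term involving $\theta(Y)-\theta(X)$ has zero expectation against $u'(W)$, because $\mu=0$. Also $|(\theta(Y)-\theta(X))\cdot Z|\le C|Z|^{2\alpha}$. With \eqref{eq:taylor} we get
\[
\E[u'(W)(\rho(Y)-\rho(X))]=\E[u'(W)(\theta-\nabla g)\cdot Z]+o(\delta).
\]
Since $\E[u'(W')]\to\E[u'(W)]$, this proves \eqref{eq:linprice}.

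\emph{(iii)} Along worst-case couplings, Theorem \ref{thm:strat} gives $W'=W+\delta\dot W+o(\delta)$ in $L^2$. For any bounded payoff $g_\delta$,
\begin{multline}\label{eq:split}
(\hp(\tP;g_\delta)-\hp)\,\E[u'(W')]\\=\E\big[(u'(W')-u'(W))(g_\delta(Y)-\hp)\big]+\E\big[u'(W)(g_\delta(Y)-g(X))\big].
\end{multline}
If the $g_\delta$ are uniformly bounded and $g_\delta(Y)-g(X)\to0$ in probability, the first term on the right is $\delta\,\E[u''(W)\dot W(g-\hp)]+o(\delta)$. Take $g_\delta=g$. By \eqref{eq:taylor}, the second term is $-\delta\,\E[u'(W)\nabla g\cdot T]+o(\delta)$. Lemma \ref{lem:prices} gives the claim.

\emph{(iv)} Take a continuous partition of unity $(\varphi_i)$ on $\Omega$, subordinate to open sets $U_i$ of diameter less than $\delta^2$. Put $g^-_\delta=\sum_i\varphi_i\inf_{U_i}g$ and $g^+_\delta=\sum_i\varphi_i\sup_{U_i}g$. These functions are continuous, and $g^-_\delta\le g\le g^+_\delta$. Let $g_\delta$ be either of them. By Lemma \ref{lem:prices} and \eqref{eq:split}, it suffices to prove that, along any worst-case couplings, $\E|g_\delta(Y)-g(X)|\to0$ and
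\begin{equation}\label{eq:bv}
\frac{\E[u'(W)(g_\delta(Y)-g(X))]}{\delta\,\E[u'(W)]}\longrightarrow-\int f_u\,T\cdot dDg .
\end{equation}

Fix $h>0$ and a smooth, compactly supported $\tilde T$ with $|\tilde T-T|\le h$ on $\Omega$. For small $\delta$, the map $\Psi_\delta(x)=x-\delta\tilde T(x)$ is a diffeomorphism whose Jacobian tends uniformly to one. So $\Psi_\delta(X)$ has a density bounded by a constant independent of $h$. By Theorem \ref{thm:strat}, $|Y-\Psi_\delta(X)|\le2h\delta$ outside an event of probability $o(\delta)$. Hence
\[
\E|g_\delta(Y)-g(\Psi_\delta(X))|\le C\int\osc_{3h\delta}g\,dx+o(\delta)\le Ch\delta+o(\delta).
\]
The functions $(g\circ\Psi_\delta-g)/\delta$ are bounded in $L^1(dx)$, by the oscillation condition. Together, these two facts give $\E|g_\delta(Y)-g(X)|\to0$. For smooth, compactly supported $\varphi$, a change of variables gives
\[
\int\varphi\,\frac{g\circ\Psi_\delta-g}{\delta}\,dx\longrightarrow\int g\operatorname{div}(\varphi\tilde T)\,dx=-\int\varphi\,\tilde T\cdot dDg .
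\]
By the $L^1$ bound, the convergence extends to $\varphi=f_u$. Letting $h\to0$ proves \eqref{eq:bv}.
\end{proof}

\appendix

\section{Proofs for Section \ref{sec:base}}\label{app:base}

For a function $f$ on $\cS^t$, write $P_tf(x)=\int f(x,y)P_t(x;dy)$. By Assumption \ref{ass:stand}(iii), $P_t$ maps $\alpha$-H\"older functions to $\alpha$-H\"older functions, with control of the norm.

\begin{proof}[Proof of Lemma \ref{lem:base}]
Let $I_t$ be the compact interval of possible gains up to time $t$. We construct functions $\phi_t(x,w)\ge c$ on $\cS^t\times I_t$ which are $\alpha$-H\"older in $x$, Lipschitz in $w$, and satisfy
\[
(\phi_t(x,w)-\phi_t(x,w'))(w-w')\le-c(w-w')^2 .
\]
Start with $\phi_N=u'$. Given $\phi_t$, define on $\cS^{t-1}\times I_{t-1}\times\cA$
\[
(\Phi^0,\Phi^1)(x,w,a)=\int\phi_t\big((x,y),w+\langle a,y\rangle\big)\,(1,y)\,P_t(x;dy).
\]
This map is $\alpha$-H\"older in $x$ and Lipschitz in $(w,a)$. For fixed $x$, \eqref{eq:coer} shows that its increments satisfy
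\begin{equation}\label{eq:mono}
\Delta\Phi^0\,\Delta w+\langle\Delta\Phi^1,\Delta a\rangle\le-c(|\Delta w|^2+|\Delta a|^2).
\end{equation}
As $\Phi^1$ is the gradient in $a$ of a strongly concave function, there is a unique $a_t(x,w)\in\cA$ at which $\Phi^1\in\mathcal N(a_t)$.

Normal cones are monotone. So $\langle\Delta\Phi^1,\Delta a_t\rangle\ge0$ for increments between two such solutions, also with different $x$. With \eqref{eq:mono} this gives $|\Delta a_t|\le C(|\Delta x|^\alpha+|\Delta w|)$. It also shows that $\phi_{t-1}(x,w)=\Phi^0(x,w,a_t(x,w))$ has all the required properties.

Now put $W_0=0$, $\ps_t=a_t(x_{<t},W_{t-1})$ and $W_t=W_{t-1}+\langle\ps_t,x_t\rangle$. These functions are $\alpha$-H\"older. By backward induction, $M_t=\phi_t(x_{\le t},W_t)$ and $\mu_t=\Phi^1(x_{<t},W_{t-1},\ps_t)\in\mathcal N(\ps_t)$. The last inclusion and concavity show that $\ps$ is optimal. Uniqueness follows from strict concavity and \eqref{eq:coer}.
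\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hedge}]
We use the standard recursion of quadratic hedging; see \cite{Sch}. Start from the $\alpha$-H\"older functions $a_N=-u''(W)\ge c$ and $b_N=a_N(g-\hp)$. Put
\begin{gather*}
\Gamma_t=P_t[a_tX_tX_t^\top],\qquad k_t=P_t[a_tX_t],\qquad l_t=P_t[b_tX_t],\\
a_{t-1}=P_ta_t-\langle k_t,\Gamma_t^{-1}k_t\rangle,\qquad b_{t-1}=P_tb_t-\langle k_t,\Gamma_t^{-1}l_t\rangle .
\end{gather*}
By \eqref{eq:coer} and induction, $\Gamma_t\ge cI$ and $a_{t-1}=\min_zP_t[a_t(1-\langle z,X_t\rangle)^2]\ge c$. So all these functions are $\alpha$-H\"older. The same holds for
\[
\theta_t=\Gamma_t^{-1}(l_t-L_{t-1}k_t),\qquad L_t=\sum_{s\le t}\langle\theta_s,X_s\rangle .
\]
Backward induction gives $\E[a_N\rho|\cF_t]=b_t-a_tL_t$. Hence $\E[a_N\rho X_t|\cF_{t-1}]=l_t-L_{t-1}k_t-\Gamma_t\theta_t=0$. This is the first-order condition \eqref{eq:orth}.
\end{proof}

\section{One period with an unbounded state space}\label{app:one}

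Let $N=1$. In place of Assumption \ref{ass:stand} we suppose the following.

The set $\cS$ is closed and convex with $\P(\partial\cS)=0$, and $\cA$ is compact and convex. If $p<\infty$, then $\P$ has a finite $p$-th moment. The payoff $g$ is locally Lipschitz and $\P$-a.s.\ differentiable. The utility is strictly concave and $C^2$, with $u'>0$, on an open interval containing all arguments below. The matrix $\Sigma=\E[u''(W)XX^\top]$ is negative definite.

If $p<\infty$, say that $\varphi\ge0$ has \emph{order} $k$ when $\varphi\le C(1+|x|^k)$. If $p=\infty$, let this mean, for any $k$, that $\sup_{|y-X|\le\delta_0}\varphi(y)$ is dominated by an integrable function for some $\delta_0>0$. Put
\[
F(a,x)=\big(u,\ u',\ u'x,\ u'g(x)\big),\qquad\text{with $u,u'$ evaluated at }\langle a,x\rangle .
\]
We require, for some $\gamma,\eps_0>0$:
\begin{enumerate}[(a)]
\item $|u(\langle a,x\rangle+\eps g(x)+\eps')|$ has order $p-\gamma$, uniformly in $a\in\cA$ and $|\eps|,|\eps'|\le\eps_0$;
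\item uniformly in $a\in\cA$ near $\ps$, the function $|F|+|\nabla_aF|$ has order $p-\gamma$, and the local Lipschitz constant of $F(a,\cdot)$ has order $p-1$.
\end{enumerate}
These are growth conditions of the type used in \cite{OW}, supplemented by bounds on the derivatives of $u'g$, which enter the price formula.

\begin{theorem}
Under these conditions the expansions of Theorem \ref{thm:price}(i) hold if $\E[X]=0$ and $0\in\operatorname{int}\cA$. If instead $\ps\ne0$, and $\cA$ is a polytope or $\ps\in\operatorname{int}\cA$, then the robust optimal portfolios equal $\ps+\delta\es+o(\delta)$ and the expansion of Theorem \ref{thm:price}(iii) holds.
\end{theorem}

\begin{proof}
The set $\cC_\delta$ is convex and weakly compact. For small $\delta$, functions of order $p-\gamma$ are uniformly integrable over $B_\delta$. It follows that the optimisers in models from $B_\delta$ tend to $\ps$ as $\delta\to0$, and that the proofs of Lemmas \ref{lem:minimax} and \ref{lem:prices} apply, with $g^\pm=g$.

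For any $a_\delta\to\ps$ and any couplings in $\cC_\delta$,
\begin{equation}\label{eq:F}
\E[F(a_\delta,Y)]=\E[F(a_\delta,X)]-\E[\nabla_xF(\ps,X)Z]+o(\delta).
\end{equation}
Indeed, the pathwise remainder divided by $|Z|$ tends to zero in probability. Its $q$-th power is uniformly integrable by (b), so H\"older's inequality applies. In the martingale case, \eqref{eq:F} with $a_\delta=0$ replaces \eqref{eq:taylor}, and the proof of Theorem \ref{thm:price}(i) is otherwise unchanged.

Let $\ps\ne0$. Apply the first component of \eqref{eq:F} to $\ps$ and to the optimiser under $\tP$. This gives $v(\tP)=V-\E[G\cdot Z]+o(\delta)$. For the comparison coupling, dominated convergence gives $\E[G\cdot Z^\circ]/\delta\to\Upsilon$. So worst-case couplings satisfy $\E[G\cdot Z]/\delta\to\Upsilon$. If $p<\infty$, uniform convexity yields $Z/\delta\to T$ in $L^p$. If $p=\infty$, the last bound of Lemma \ref{lem:holder} yields bounded convergence in probability.

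Let $a_\delta$ be optimal in the worst-case model. By Lemma \ref{lem:minimax}, every robust optimal portfolio has this property. Then \eqref{eq:F} becomes
\begin{multline}\label{eq:F2}
\E[F(a_\delta,Y)]=\E[F(\ps,X)]+\E[\nabla_aF(\ps,X)](a_\delta-\ps)\\-\delta\,\E[\nabla_xF(\ps,X)T]+o(\delta+|a_\delta-\ps|).
\end{multline}
Its third component says that
\[
\mu^\delta:=\E[u'(\langle a_\delta,Y\rangle)Y]=\mu+\Sigma(a_\delta-\ps)-\delta b+o(\delta+|a_\delta-\ps|),
\]
where $b=\E[u''(W)\langle\ps,T\rangle X+u'(W)T]$. Since $\mu^\delta\in\mathcal N(a_\delta)$, we have $\langle\mu^\delta-\mu,a_\delta-\ps\rangle\ge0$. Hence $a_\delta-\ps=O(\delta)$.

Next, $a_\delta=\Proj_\cA(a_\delta+\mu^\delta)$. By \eqref{eq:proj}, every limit point $\eta$ of $(a_\delta-\ps)/\delta$ therefore satisfies $\eta=\Proj_{K_1}(\eta+\Sigma\eta-b)$. This equation characterises $\es$. The second and fourth components of \eqref{eq:F2}, together with Lemma \ref{lem:prices}, now give the price expansion.
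\end{proof}

\end{document}
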